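\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,natbib}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lea}{<^{+}}
\newcommand{\gea}{>^{+}}
\newcommand{\eqa}{=^{+}}
\newcommand{\lem}{<^{\ast}}
\newcommand{\gem}{>^{\ast}}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{dff}{Definition}

\begin{document}
\title{A Sharp Algorithmic No-Cloning Theorem\\ for Any Number of Clones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epstein's algorithmic no-cloning theorem bounds the information shared by two clones by the self information of the original state. We determine how much of this bound can be attained when an $n$ qubit state is distributed to $M$ receivers. Our cloners are lower computable quantum operations, so they need not halt. Their outputs may be correlated, and information is measured between reduced states. The least possible worst-case loss is $2\log\min\{M,n^2\}$ bits, up to an additive constant. In particular, one lower computable measurement turns the self information of every state into classical information, except for $4\log n+O(1)$ bits, and the coefficient 4 is optimal. We also determine the information that can be cloned from $k$ copies of a uniformly random pure state. Finally, every state has bounded deficiency of randomness with respect to the universal semi-density matrix, which answers a question of Epstein.
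\end{abstract}

\section{Introduction}

An unknown quantum state cannot be copied, but some of the information in it can. \citet{Epstein19} quantified this with an algorithmic mutual information $\I$ between quantum states. He proved that if an elementary unitary transform sends $\ket{\psi}\ket{0^n}$ to $\ket{\phi}\ket{\varphi}$ then, relativized to the transform, $\I(\phi:\varphi)\leq\I(\psi:\psi)+O(1)$. He also proved that $2^{\I(\psi:\psi)}$ has bounded mean over uniformly random pure states.

These are upper bounds. They do not say whether the self information of a general state can be duplicated, or how much of it survives when there are many receivers. With $M$ receivers, an obvious strategy is to hand the state to one of them at random. This loses at most $2\log M$ bits. We show that it is optimal in the worst case until $M$ reaches $n^2$, and that further receivers cost nothing.

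A cloner is a quantum operation from $n$ qubits to $M\geq2$ registers that is run by a program and may fail to halt. The registers may have any finite size and may be correlated. The cloned information $\I_\E(\rho)$ is the logarithm of the mean of $2^{\I}$ over the pairs of reduced output states. With all quantities relativized to the cloner, we prove the following.
\begin{enumerate}
\item For every cloner $\E$ and every state $\rho$, $\;\I_\E(\rho)\leq\I(\rho:\rho)+O(1)$.
\item There is a cloner $\E$, depending only on $n$ and $M$, such that for every state $\rho$,
$$\I_\E(\rho)\geq\I(\rho:\rho)-2\log\min\{M,n^2\}-O(1).$$
\item For every cloner $\E$ there is a pure state $\psi$ with
$$\I_\E(\psi)\leq\I(\psi:\psi)-2\log\min\{M,n^2\}+O(1).$$
\end{enumerate}
These statements are part of Theorem \ref{thm:main}. The first is a routine extension of Epstein's inequality. The other two are the main result. They identify self information, up to a sharp logarithmic term, with the information that can be broadcast to arbitrarily many receivers. The freedom not to halt is needed. If the whole matrix of the cloner is on the auxiliary tape, the worst-case loss remains $2\log M-O(1)$ for all $M\leq2^{n/22}$.

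We also extend Epstein's bound for random states to any number $k$ of input copies, with a matching lower bound (Theorem \ref{thm:copies}). Let $D_k=\binom{2^n+k-1}{k}$. Up to an error $O(j+1)$, and outside a set of states of measure $2^{-j}$, a cloner obtains at most $\log(D_k^2/D_{2k})$ bits from $\psi^{\otimes k}$, and one cloner attains this value. For $k\leq2^{n/2}$ the value is $2k-\frac12\log k\pm O(1)$.

One of our tools is that every state has bounded deficiency of randomness with respect to the universal semi-density matrix (Theorem \ref{thm:neutral}). This was asked in the discussion section of \citep{Epstein19}.

\section{Related Work}

The universal semi-density matrix is due to \citet{Gacs01}. The strongest form of the algorithmic no-cloning theorem that we know of is surveyed in \citep[Theorems 1, 2, 4 and 6]{Epstein24}. It covers elementary quantum operations with two outputs in a product state, and it bounds the classical information produced by an elementary measurement. These results give no converse for general states. A variant of $\I$ based on upper computable tests appears in \citep{Epstein21}. We use the lower computable definition of \citep{Epstein19,Epstein24}.

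For fidelity, optimal cloners with many outputs were found by \citet{GisinMa97} and \citet{Werner98}. As the number of outputs grows, a typical output of a cloner can be approximated by measuring the input \citep{ChiribellaDA06,BrandaoPiHo15}. Those approximations need a number of outputs exponential in $n$, whereas the transition found here is at $n^2$.

Our proofs borrow several ideas. The classical analogue of Theorem \ref{thm:neutral} goes back to \citet{Levin84}. Lemma \ref{lem:pack} accepts requests according to rising prices, as in online routing \citep{AwerbuchAzPl93}, and uses resolvents as potentials, as in \citep{BatsonSpSr12}. Bounding a sum of positive operators by their pairwise overlaps is the method of \citep{TomamichelFeKaWe13}. The factor $n^2$ is the squared logarithm of the dimension known from the matrix Carleson embedding theorem \citep{NazarovPiTrVo02}. The triangular Hilbert matrix with signs in Lemma \ref{lem:signs} follows the lower bound constructions of that paper and of \citep{JungeXu05}.

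\section{Conventions}

Logarithms are binary. We fix a universal prefix machine, with complexity $\K$ and universal probability $\m$; see \citep{LiVi08}. The symbols $\lea,\gea,\eqa$ denote relations that hold up to an additive constant. The symbols $\lem,\gem$ denote inequalities that hold up to a positive constant factor. By the coding theorem $-\log\m(x)\eqa\K(x)$. If a fixed algorithm enumerates a nonnegative function $w$ from below and $\sum_xw(x)=O(1)$, then $w\lem\m$.

Each statement is relativized to its parameters. That is, the auxiliary tape holds the numbers $n,N,M,k$ that occur in the statement, and the description of any operation that it takes as given. We omit this tape from the notation. All implied constants then depend only on the universal machine. The operations that we construct have programs computable from the parameters, so adding these programs to the tape changes only the constants.

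\section{Quantum States and Cloners}

Let $\Q_n$ be the space of $n$ qubits. For a unit vector $\ket\psi$ we write $\psi=\ket\psi\bra\psi$. Positive means positive semidefinite, and $A\leq B$ means that $B-A$ is positive. A semi-density matrix is a positive matrix of trace at most 1. A matrix or linear map is \emph{elementary} if its entries lie in $\mathbb{Q}+i\mathbb{Q}$. A program \emph{lower computes} $A$ if it prints an increasing sequence of elementary positive matrices with limit $A$. As in \citep{Epstein24}, their traces are not restricted.

The universal semi-density matrix on $\Q_n$ is denoted by $\bmu_n$ or $\bmu$. It is lower computable, and by \citep[Theorem 2]{Gacs01},
\begin{equation}\label{eq:gacs}
\m(q)\,\sigma\lem\bmu\quad\text{whenever $q$ lower computes a semi-density matrix $\sigma$.}
\end{equation}
In particular $2^{-n}I\lem\bmu$.

\begin{dff}[\citealp{Epstein19}]
Let $\mathfrak{T}=\sum_q\m(q)C_q$, over the programs $q$ that lower compute a matrix $C_q$ with $\Tr C_q\bmu\leq1$. Let $\mathfrak{C}=\sum_q\m(q)V_q$, over the programs $q$ that lower compute a product $V_q=A\otimes B$ of positive matrices with $\Tr V_q(\bmu\otimes\bmu)\leq1$. For semi-density matrices $\sigma$ and $\rho$,
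$$\mathbf{d}(\rho|\bmu)=\log\Tr\mathfrak{T}\rho,\qquad\I(\sigma:\rho)=\log\Tr\mathfrak{C}(\sigma\otimes\rho).$$
\end{dff}

An \emph{operation} is a completely positive map that does not increase the trace. It is \emph{lower computable} if it equals $\sum_{s\geq1}\Delta_s$ for a sequence of elementary completely positive maps printed by a program. One can regard $\Delta_s$ as the branch in which a device halts at step $s$. The missing trace is the probability that it runs forever. A lower computable operation is described by its program, and an elementary one by its matrix.

\begin{dff}
A cloner with $M\geq2$ outputs is a lower computable operation $\E$ from $\Q_n$ to $\Q_N^{\otimes M}$, for some $N$. Let $\E_a\rho$ be the reduced state of its $a$th output. The cloned information is
$$\I_\E(\rho)=\log\frac{1}{M(M-1)}\sum_{a\neq b}2^{\I(\E_a\rho\,:\,\E_b\rho)}.$$
\end{dff}

Let $\overline\E=M^{-1}\sum_a\E_a$. Since $2^{\I}$ is bilinear and nonnegative,
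\begin{equation}\label{eq:avg}
\I_\E(\rho)\leq\I(\overline\E\rho:\overline\E\rho)+1.
\end{equation}

\section{Tests and Information}

By a \emph{test} we mean an elementary positive matrix $A$ with $\Tr A\bmu\leq1$. The set of tests on $\Q_n$ is $\TT_n$, or simply $\TT$. We first reduce lower computable matrices to tests.

\begin{lmm}\label{lem:elem}
From a program $q$ one can enumerate weights $w_q$ on elementary positive matrices, of total at most $1$, with the following property. If $q$ lower computes $C$ and $\Tr C\bmu\leq1$, then $C\leq4\sum_{A\in\TT}w_q(A)A$.
\end{lmm}
\begin{proof}
Let $C_1,C_2,\dots$ be the nonzero increments of the sequence printed by $q$, and let $\theta_s=\Tr C_s\bmu>0$. For each pair $s,i\geq1$ for which we discover that $2^{-i}<\theta_s$, add weight $2^{-i-1}$ to the matrix $2^{i-1}C_s$. Stop if the output of $q$ is not of the required form, or if the total weight would exceed 1.

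Suppose $\sum_s\theta_s\leq1$. For given $s$, let $i$ be least with $2^{-i}<\theta_s$. The weight spent on $s$ is $2^{-i}<\theta_s$, so we never stop. Also $\theta_s\leq2^{1-i}$, so $2^{i-1}C_s$ is a test, and it contributes $C_s/4$ to the sum.
\end{proof}

\begin{thm}[Every State is Typical]\label{thm:neutral}
$\sum_{A\in\TT}\m(A)A\lem I$. Consequently $\mathbf{d}(\rho|\bmu)\eqa0$ for every density matrix $\rho$.
\end{thm}
\begin{proof}
Enumerate the pairs $(F,\rho)$ in which $F$ is a finite set of elementary positive matrices, $\rho$ is an elementary density matrix, and $\sum_{A\in F}\m(A)\Tr A\rho>2$. We build a matrix $\nu$, starting from $0$. When $(F,\rho)$ appears, check whether $\Tr A\nu\leq1$ for all $A\in F$. If so, add $\delta\rho$ to $\nu$, where $\delta$ is the positive rational that makes $\max_{A\in F}\Tr A\nu$ equal to 2.

Such a step raises $\Tr\nu$ by $\delta$. It raises $\sum_A\m(A)\min\{2,\Tr A\nu\}$ by at least $2\delta$, and this sum never exceeds 2. So the limit $\nu$ is a lower computable semi-density matrix. It satisfies
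$$\textstyle\sum\{\m(A)A:\Tr A\nu\leq1\}\leq2I.$$
Otherwise some enumerated pair would have $\Tr A\nu\leq1$ for all $A\in F$ in the limit. We would have acted on that pair and raised one of these traces to 2, a contradiction.

By \eqref{eq:gacs}, $\nu\leq c\bmu$ for an integer constant $c$. For $A\in\TT$ the matrix $A/c$ occurs in the last sum, and $\m(A/c)\gem\m(A)$. This proves the first claim. Since $\sum_q\m(q)w_q(A)\lem\m(A)$, Lemma \ref{lem:elem} gives $\mathfrak{T}\lem I$. Also $\mathfrak{T}\gem I$, because $I$ is a test.
\end{proof}

\subsection{Information}

Fix an integer constant $c_0$ such that every test on $\Q_n$ has trace at most $c_02^n$. Let $\mathcal{A}_n$ be the set of positive matrices of trace at most $c_02^n$ with entries in $2^{-n-3}(\mathbb{Z}+i\mathbb{Z})$. This set is finite and computable from $n$, and $\log|\mathcal{A}_n|=2^{O(n)}$.

\begin{thm}[Normal Form]\label{thm:normal}
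$\displaystyle\mathfrak{C}\lem\sum_{A\in\TT\cap\mathcal{A}_n}\m(A)\,A\otimes A\leq\sum_{A\in\TT}\m(A)\,A\otimes A\lem\mathfrak{C}$.
\end{thm}
\begin{proof}
Only the first inequality needs proof. Let $V_q=A\otimes B\neq0$ be a term of $\mathfrak{C}$, and let $\theta=\Tr V_q(\bmu\otimes\bmu)$. Put
$$C=\tfrac12\big(\Tr_2[V_q(I\otimes\bmu)]+\Tr_1[V_q(\bmu\otimes I)]\big)=\tfrac12\big(A\Tr B\bmu+B\Tr A\bmu\big).$$
This matrix is lower computable from $q$. It satisfies $\Tr C\bmu=\theta$ and $\theta V_q\leq4\,C\otimes C$. For every string $q$ and every $j\geq0$, let $w_{q,j}$ be the weights that Lemma \ref{lem:elem} assigns to the resulting program for $4^jC$. For the $j$ with $4^{-j-1}<\theta\leq4^{-j}$ we obtain
$$V_q\leq16\cdot4^{-j}(4^jC)\otimes(4^jC)\lem4^{-j}\sum_{X,Y\in\TT}w_{q,j}(X)w_{q,j}(Y)\,X\otimes Y.$$

Let $r(X,Y)$ be the Hermitian matrix obtained by rounding the entries of $(X+Y+I)/4$ to the grid $2^{-n-3}(\mathbb{Z}+i\mathbb{Z})$. The rounding error has norm at most $1/4$, so
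$$(X+Y)/4\leq r(X,Y)\leq(X+Y)/4+I/2.$$
For tests $X,Y$ it follows that $r(X,Y)\in\TT\cap\mathcal{A}_n$ and $X\otimes Y\leq16\,r(X,Y)^{\otimes2}$. Finally, the function
$$Z\mapsto\sum_{q,j}\m(q)4^{-j}\sum_{r(X,Y)=Z}w_{q,j}(X)w_{q,j}(Y),$$
summed over all $q,j,X,Y$, is enumerable from below and has bounded total. So it is $\lem\m(Z)$.
\end{proof}

For elementary operations the next inequality is due to Epstein; see \citep[Theorem 2]{Epstein24}.

\begin{thm}[Conservation of Information]\label{thm:cons}
For a lower computable operation $\mathcal{F}$ from $\Q_n$ to $\Q_N$ and semi-density matrices $\sigma,\rho$, we have $\I(\mathcal{F}\sigma:\mathcal{F}\rho)\lea\I(\sigma:\rho)$.
\end{thm}
\begin{proof}
By \eqref{eq:gacs}, $\mathcal{F}\bmu_n\leq c\bmu_N$ for an integer constant $c$. Let $\mathcal{F}^*$ be the adjoint map. For $B\in\TT_N$ we have $\Tr(\mathcal{F}^*B/c)\bmu_n\leq1$. The matrix $(\mathcal{F}^*B/c)^{\otimes2}$ is lower computed by a program that encodes $B$ and has universal probability $\gem\m(B)$. Now apply Theorem \ref{thm:normal} on $\Q_N$.
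\end{proof}

\subsection{Measurements}

By Theorem \ref{thm:neutral}, the matrices $\m(A)A$ for $A\in\TT$ are, up to a constant factor, elements of a measurement. However, a matrix may cease to look like a test as $\bmu$ is enumerated, and a device cannot take back an outcome. The next lemma shows that this costs at most a factor $O(n^2)$.

\begin{lmm}\label{lem:pack}
There are uniformly lower computable positive matrices $E_A$, for $A\in\mathcal{A}_n$, such that $\sum_AE_A\leq I$, and $E_A\gem n^{-2}\m(A)A$ whenever $A$ is a test.
\end{lmm}
\begin{proof}
Enumerate $\m$ on all elementary positive matrices as a sequence of requests $(A,w)$. Here $w\leq4^{-n}$ is a positive rational, and the weights of the requests for $A$ sum to $\m(A)$. We maintain an elementary matrix $\nu$, initially $4^{-n}I$. A request is accepted if $\Tr A\nu\leq1$. In that case we put
$$Z=\sum_{j=0}^n2^{-j}(\nu+4^{-j}I)^{-1},\qquad G=\frac{w}{32}\,Z^{-1}AZ^{-1},$$
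and replace $\nu$ by $\nu+G$.

We check by induction that $\Tr\nu\leq1$. If this holds, every eigenvalue $x$ of $\nu$ satisfies $4^{-j}\leq x\leq4^{1-j}$ for some $0\leq j\leq n$. Then $2^{-j}/(x+4^{-j})\geq1/(4\sqrt x)$. Hence $Z^{-2}\leq16\nu$ and $\Tr G\leq w/2$. The trace of $\nu$ therefore never exceeds $2^{-n}+1/2$. We also get $G\leq4^{-n}I\leq\nu$.

Next we bound the accepted requests. Write $P_j=\nu+4^{-j}I$. Since $G\leq P_j$, and $y\leq2(1-(1+y)^{-1})$ for $0\leq y\leq1$,
$$P_j^{-1}GP_j^{-1}\leq2\big(P_j^{-1}-(P_j+G)^{-1}\big).$$
By the Cauchy--Schwarz inequality,
$$\frac{w}{32}A=ZGZ\leq(n+1)\sum_{j=0}^n4^{-j}P_j^{-1}GP_j^{-1}\leq2(n+1)\sum_{j=0}^n4^{-j}\big(P_j^{-1}-(P_j+G)^{-1}\big).$$
For each $j$ the last expression telescopes over the accepted requests, and $4^{-j}P_j^{-1}\leq I$. So if $a(A)$ is the total accepted weight of $A$, then $\sum_Aa(A)A\leq64(n+1)^2I$.

The limit of $\nu$ is at most $c\bmu$ for an integer constant $c$. If $A$ is a test, all requests for $A/c$ are therefore accepted, and $a(A/c)=\m(A/c)\gem\m(A)$. Take $E_A=a(A/c)\,A/(64c(n+1)^2)$.
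\end{proof}

Label distinct basis vectors of $\Q_N$, where $N=\lceil\log|\mathcal{A}_n|\rceil$, by the elements of $\mathcal{A}_n$. Define the lower computable measurement
$$\W\rho=\sum_{A\in\mathcal{A}_n}(\Tr E_A\rho)\ket{A}\bra{A}.$$

\begin{thm}[Universal Measurement]\label{thm:meas}
For all semi-density matrices $\sigma,\rho$ on $\Q_n$,
$$\I(\sigma:\rho)-4\log n\lea\I(\W\sigma:\W\rho)\lea\I(\sigma:\rho).$$
\end{thm}
\begin{proof}
The second inequality is Theorem \ref{thm:cons}. For the first, note that $\bra{A}\bmu_N\ket{A}\lem\m(A)$. So $B_A=2^{\K(A)-c}\ket{A}\bra{A}$ is a test for a suitable integer constant $c$. A shortest program for $A$ determines $B_A$, so $\m(B_A)\gem\m(A)$. By Theorem \ref{thm:normal} and Lemma \ref{lem:pack},
\[
2^{\I(\W\sigma:\W\rho)}\gem\sum_{A\in\mathcal{A}_n}\frac{\Tr E_A\sigma\,\Tr E_A\rho}{\m(A)}\gem n^{-4}\sum_{A\in\TT\cap\mathcal{A}_n}\m(A)\Tr A\sigma\,\Tr A\rho\gem n^{-4}2^{\I(\sigma:\rho)}.\qedhere
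\]
\end{proof}

\section{Sharp No-Cloning Theorem}

The outcome of $\W$ can be copied to any number of receivers. To show that nothing better is possible, we construct a hard input for each cloner.

Let $h$ be the largest integer with $h\leq n/22$ and $n-h$ even. Put $T=2^h$ and $R=2^{n-h}$, so that $\Q_n=\C^T\otimes\C^R$ and $R\geq T^{21}$. In the next two lemmas $n$ is large enough that $T\geq n^2\geq 4$.

Since $R$ is a power of 2, the space $\C^R$ has $R$ mutually unbiased orthonormal bases with entries in $R^{-1/2}\{\pm1,\pm i\}$ \citep{WoottersFi89}. They are elementary because $R$ is a square, and they can be found by search. Fix $T$ of them. Let $e_{ti}$ be the projection onto the $i$th vector of the $t$th basis, so that $\Tr e_{ti}e_{t'i'}=1/R$ for $t\neq t'$. Traceless matrices that are diagonal in different bases are orthogonal for the trace inner product. Hence every positive $X$ satisfies
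\begin{equation}\label{eq:mub}
\sum_{t=1}^T\sum_{i=1}^R(\Tr Xe_{ti})^2\leq\Tr X^2+\frac TR(\Tr X)^2\leq2(\Tr X)^2.
\end{equation}

The first lemma splits the average output of a cloner into two parts. The part $\Phi$ has small trace. The part $\Psi$ cannot locate the index $i$ in many bases at once, even if it may guess a list of $T^4$ candidates.

\begin{lmm}\label{lem:split}
Let $\Delta$ be an elementary completely positive map from $\Q_n$ to $\Q_N^{\otimes M}$, with average marginal $\overline\Delta$. Put $L=\min\{M,T\}$ and $\tau(\rho)=\Tr\Delta(\rho\otimes I/R)$. From $\Delta$ one can compute elementary completely positive maps $\Phi,\Psi$ such that, for every density matrix $\rho$ on $\C^T$:
\begin{enumerate}
\item[(a)] $\overline\Delta(\rho\otimes\kappa)\leq2\Phi(\rho\otimes\kappa)+2\Psi(\rho\otimes\kappa)$ for all positive $\kappa$.
\item[(b)] $\Tr\Phi(\rho\otimes I/R)\leq8\tau(\rho)/L$ and $\Tr\Psi(\rho\otimes I/R)\leq\tau(\rho)$.
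\item[(c)] If $\rho$ is elementary, one can compute elementary positive matrices $H_1,\dots,H_T$ such that $\sum_t\Tr H_t\leq\tau(\rho)+2\tau(I/T)$ and
$$R^{-1}\sum_{i\in S}\Psi(\rho\otimes e_{ti})\leq H_t\quad\text{for every $t$ and every set $S$ of $T^4$ indices.}$$
\end{enumerate}
\end{lmm}
\begin{proof}
Assume $\Delta\neq0$. Average $\Delta$ over the permutations of its outputs and keep only $L$ of them. Every marginal now equals $\overline\Delta$. On $\C^R\otimes\Q_N$ define the positive matrix
$$J(\rho)=R^{-1}\sum_{x,y=1}^R\ket{x}\bra{y}\otimes\overline\Delta(\rho\otimes\ket{x}\bra{y}).$$
Then $\Tr J(\rho)=\tau(\rho)$. For Hermitian $\kappa$ we have $\overline\Delta(\rho\otimes\kappa)=R\Tr_1[(\bar\kappa\otimes I)J(\rho)]$, where $\bar\kappa$ is the complex conjugate and $\Tr_1$ is the partial trace over $\C^R$.

Call a matrix $Y$ \emph{thin} if $0\leq Y\leq I$ and $\Tr_1Y\leq(T^8/R)I$. Start with $F=I$. While some thin $Y$ has $\Tr YFJ(I)F^*>T^{-6}\tau(I)$, choose an elementary such $Y$ and replace $F$ by $(I-Y)F$. This is effective. The condition is decidable by Tarski's theorem on real closed fields, and the thin matrices form a convex set with interior, in which the elementary ones are dense. Since $(I-Y)^2\leq I-Y$, each step lowers $\Tr FJ(I)F^*$ by more than $T^{-6}\tau(I)$. So the process ends after $p\leq T^6$ steps, with $F=(I-Y_p)\cdots(I-Y_1)$. As $J(\rho)\leq J(I)$,
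\begin{equation}\label{eq:thin}
\Tr YFJ(\rho)F^*\leq T^{-6}\tau(I)\quad\text{for all thin }Y.
\end{equation}
Define $\Phi$ and $\Psi$ by the formula for $\overline\Delta$, with $J(\rho)$ replaced by $(I-F)J(\rho)(I-F)^*$ and $FJ(\rho)F^*$ respectively. They are completely positive because their Choi matrices are congruences of that of $\overline\Delta$. Twice the sum of the two replacements dominates $J(\rho)$, which gives (a).

\emph{Proof of (b).} The claim on $\Psi$ holds because $\|F\|\leq1$. Let $Z=(I-F)^*(I-F)/4$, so that $0\leq Z\leq I$. The identity
$$I-F=\sum_{j=1}^p(I-Y_p)\cdots(I-Y_{j+1})Y_j$$
gives $4Z\leq p\sum_jY_j$. Hence $\Tr_1Z\leq(T^{20}/R)I\leq I/T$.

Write $Z=VV^*$ with $V=\sum_x\ket{x}\otimes\alpha_x$, where each $\alpha_x$ maps an auxiliary space to $\Q_N$. Then $\sum_x\alpha_x\alpha_x^*=\Tr_1Z$. Let $Z_a=V_aV_a^*$ be the copy of $Z$ that acts on $\C^R$ and the $a$th output. For $a\neq b$, omitting identity factors on the other outputs,
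$$V_a^*V_b=\sum_x\alpha_x^*\otimes\alpha_x=\sum_x(I\otimes\alpha_x)(\alpha_x^*\otimes I).$$
This is a block row times a block column, each of norm $\|\sum_x\alpha_x\alpha_x^*\|^{1/2}$. So $\|V_a^*V_b\|\leq1/T$. The norm of $\sum_aZ_a$ equals that of the block matrix $[V_a^*V_b]$, which is at most $1+L/T\leq2$. Evaluating $\sum_aZ_a$ on the analogue of $J(\rho)$ with all $L$ outputs gives $L\Tr ZJ(\rho)\leq2\tau(\rho)$. Since $\Tr\Phi(\rho\otimes I/R)=4\Tr ZJ(\rho)$, this proves (b).

\emph{Proof of (c).} For finitely many positive matrices $G_S$, semidefinite duality \citep{YuenKeLa75} states that
$$\min\{\Tr H:H\geq G_S\text{ for all }S\}=\max\Big\{\sum_S\Tr P_SG_S:P_S\geq0,\ \sum_SP_S=I\Big\}.$$
For each $t$, apply this to $G_S=R^{-1}\sum_{i\in S}\Psi(\rho\otimes e_{ti})$, and let $H_t$ and $(P_S)$ be optimal. Put
$$P_{ti}=\sum_{S\ni i}P_S,\qquad X_t=\sum_i\bar e_{ti}\otimes P_{ti},\qquad J'=FJ(\rho)F^*.$$
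Then $0\leq X_t\leq I$, $\sum_iP_{ti}=T^4I$ and $\Tr H_t=\Tr X_tJ'$. For $t\neq t'$ the matrix $X_tX_{t'}^2X_t$ is thin, because
$$\Tr_1X_tX_{t'}^2X_t=R^{-1}\sum_{i,i'}P_{ti}P_{t'i'}^2P_{ti}\leq(T^8/R)I.$$
By \eqref{eq:thin} and the Cauchy--Schwarz inequality, $|\Tr X_{t'}X_tJ'|\leq T^{-3}\tau(I)$. With $X=\sum_tX_t$ we have
$$2X\leq I+X^2\leq I+X+\sum_{t\neq t'}X_{t'}X_t.$$
Therefore $\sum_t\Tr H_t=\Tr XJ'\leq\tau(\rho)+\tau(I/T)$. Since $\tau(I/T)>0$, there is room to enlarge the $H_t$ to elementary matrices satisfying (c). These can be found by search.
\end{proof}

The second lemma chooses the state of the register $\C^T$. For $\eps\in\{\pm1\}^T$ and $t\leq T$, define
$$u_\eps=T^{-1/2}\sum_{r=1}^T\eps_r\ket{r},\qquad v_t=\sum_{r=1}^t\frac{\eps_r}{t-r+1}\ket{r}.$$
Let $\Ex_t$ denote the average over $\eps_{t+1},\dots,\eps_T$ with the first $t$ signs fixed. Then
\begin{equation}\label{eq:hilbert}
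\Ex_t\sum_{r=t}^Tv_rv_r^*\leq10I.
\end{equation}
Indeed, the left side is block diagonal. On the first $t$ coordinates it equals $GG^*$, where $G$ is, up to signs and order, a submatrix of the Hilbert matrix $(1/(i+j+1))_{i,j\geq0}$. That matrix has norm $\pi$. On the other coordinates the left side is diagonal, with entries at most $\pi^2/6$.

\begin{lmm}\label{lem:signs}
Let $a_t^s(\eps)$, for $t\leq T$, $s\geq0$ and $\eps\in\{\pm1\}^T$, be computable rationals that are nondecreasing in $s$, with $a^0_t=0$ and $\sum_ta_t^s(\eps)\leq3$. Let $a_t=\lim_sa_t^s$, and let $\mu'$ be a lower computable semi-density matrix on $\C^T$. Given programs for these, an algorithm prints signs $\eps_1,\dots,\eps_t$, for some $t>T/2$, and then runs forever without printing more. For these signs,
$$\Ex_ta_t+v_t^*\mu'v_t\leq26/T.$$
\end{lmm}
\begin{proof}
Let $0=\mu'_0\leq\mu'_1\leq\cdots$ approximate $\mu'$, and put $b_t^s(\eps)=v_t^*\mu'_sv_t$. In round $t$ the algorithm chooses a sign $\eps_t$ and then a time $s_t$. Let $s_0=0$, and once $s_0,\dots,s_t$ are known put
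$$g_t(\eps)=\sum_{r=1}^Tb_r^{s_{\min\{r,t\}}}(\eps)-\sum_{r=1}^ta_r^{s_r}(\eps).$$
Thus $g_0=0$. Round $t$ prints a sign $\eps_t$ with $\Ex_tg_{t-1}\leq\Ex_{t-1}g_{t-1}$. If $t\leq T/2$, it sets $s_t=0$. Otherwise it searches for $s_t\geq s_{t-1}$ with $\Ex_t(a_t^{s_t}+b_t^{s_t})>26/T$. It suffices to show that one of these searches never ends.

Suppose they all end. By \eqref{eq:hilbert} and the choice of $\eps_t$,
$$\Ex_tg_t\leq\Ex_{t-1}g_{t-1}+10\Tr(\mu'_{s_t}-\mu'_{s_{t-1}})-\Ex_ta_t^{s_t}.$$
Summing over $t$ gives $g_T(\eps)\leq10-\sum_t\Ex_ta_t^{s_t}$ for the printed signs. Since $b_t^s$ depends only on the first $t$ signs,
$$\sum_t\Ex_t(a_t^{s_t}+b_t^{s_t})\leq10+\sum_ta_t^{s_t}(\eps)\leq13.$$
But the $T/2$ searches make the left side greater than 13.
\end{proof}

\begin{thm}[Sharp No-Cloning]\label{thm:main}
Let $n\geq1$ and $M\geq2$. The following hold for cloners on $\Q_n$ with $M$ outputs, relativized to the cloner.
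\begin{enumerate}
\item For every cloner $\E$ and every density matrix $\rho$, $\;\I_\E(\rho)\lea\I(\rho:\rho)$.
\item There is a cloner $\E$, with a program computable from $n$ and $M$, such that for every density matrix $\rho$ and all $a\neq b$,
$$\I(\E_a\rho:\E_b\rho)=\I_\E(\rho)\gea\I(\rho:\rho)-2\log\min\{M,n^2\}.$$
\item For every cloner $\E$ there is a pure state $\psi$ with
$$\I_\E(\psi)\lea\I(\psi:\psi)-2\log\min\{M,n^2\}.$$
\item For every elementary cloner $\E$, relativized to its matrix, there is a pure state $\psi$ with
$$\I_\E(\psi)\lea\I(\psi:\psi)-2\log\min\{M,2^{n/22}\}.$$
\end{enumerate}
\end{thm}
\begin{proof}
(1) follows from \eqref{eq:avg} and Theorem \ref{thm:cons}.

(2) If $M\leq n^2$, send the input to a uniformly random output and put $\ket{0^n}$ in the others. All marginals are equal and dominate $\rho/M$, so the loss is at most $2\log M$. If $M>n^2$, apply $\W$ and write its outcome in every output. Theorem \ref{thm:meas} bounds the loss by $4\log n+O(1)$.

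(3) For bounded $n$, statements (3) and (4) follow from (1), so let $n$ be large. Write $\E=\sum_s\Delta_s$ and apply Lemma \ref{lem:split} to each $\Delta_s$. This gives maps $\Phi_s,\Psi_s$ and, for $\rho=u_\eps u_\eps^*$, matrices $H_{s,t}(\eps)$. Put
$$\Phi=\sum_s\Phi_s,\qquad\Psi=\sum_s\Psi_s,\qquad a_t^s(\eps)=\sum_{s'\leq s}\Tr H_{s',t}(\eps).$$
Since $\E$ does not increase the trace, $\sum_ta_t^s(\eps)\leq3$. Apply Lemma \ref{lem:signs}, with $\mu'$ the partial trace of $\bmu_n$ over $\C^R$, and fix the resulting $t$ and signs. The signs are computable from $t$, and $\m(t)\gem1/T$. Let
$$x=T^{-1/2}\sum_{r\leq t}\eps_r\ket{r},\qquad\psi_i=\|x\|^{-2}\,xx^*\otimes e_{ti}.$$
Here $1/2\leq\|x\|^2\leq1$. We show that one of the pure states $\psi_i$ satisfies (3).

\emph{The input.} We have $\sum_i\Tr(v_tv_t^*\otimes e_{ti})\bmu_n=v_t^*\mu'v_t\leq26/T$. So for at least three quarters of the indices $i$, the matrix $A_i=(TR/104)\,v_tv_t^*\otimes e_{ti}$ is a test. It is computable from $t$ and $i$, so $\m(A_i)\gem\m(t)/R$. Also $v_t^*x=T^{-1/2}\sum_{r\leq t}1/r\gem h/\sqrt T$, so $\Tr A_i\psi_i\gem Rh^2$. For these $i$,
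\begin{equation}\label{eq:in}
2^{\I(\psi_i:\psi_i)}\gem R\,\m(t)\,h^4.
\end{equation}

\emph{The part $\Phi$.} We use the dyadic decomposition of Rademacher and Menshov. For each dyadic interval $U\subseteq\{1,\dots,T\}$ all of whose signs are printed, let $y_U=T^{-1/2}\sum_{r\in U}\eps_r\ket{r}$. Then $\nu=(h+1)^{-1}\sum_Uy_Uy_U^*$ is a semi-density matrix, and it is lower computable without knowledge of $t$. Since $x$ is a sum of at most $h+1$ of the $y_U$, we have $xx^*\leq(h+1)^2\nu$.

By Lemma \ref{lem:split}(b) and \eqref{eq:gacs}, $L\,\Phi(\nu\otimes I/R)\lem\bmu_N$. For an elementary positive $B$, define a positive matrix $X_B$ on $\C^R$ by
$$\Tr X_B\kappa=(L/R)\Tr B\,\Phi(\nu\otimes\kappa).$$
These matrices are uniformly lower computable, and there is an integer constant $c$ with $\Tr X_B\leq c$ for all $B\in\TT_N$. Stop the enumeration of each $X_B$ before its trace exceeds $c$. This does not affect tests. By \eqref{eq:mub}, the function $t'\mapsto\sum_B\m(B)\sum_i(\Tr X_Be_{t'i})^2$ now has bounded total. It is enumerable from below, so it is $\lem\m(t')$. Taking $t'=t$ gives
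\begin{equation}\label{eq:phi}
\frac1R\sum_i\sum_{B\in\TT_N}\m(B)\big(\Tr B\,\Phi(xx^*\otimes e_{ti})\big)^2\lem\frac{R\,\m(t)\,h^4}{L^2}.
\end{equation}

\emph{The part $\Psi$.} Let $H=\Ex_t\sum_sH_{s,t}(\eps)$. It is lower computable from $t$, and $\Tr H\leq26/T$. Thus $\m(t)TH\lem\bmu_N$. Fix $B\in\TT_N$ and put $f_i=\Tr B\,\Psi(xx^*\otimes e_{ti})$. Since $xx^*\leq\Ex_tu_\eps u_\eps^*$, Lemma \ref{lem:split}(c) shows that the $T^4$ largest $f_i$ sum to at most $R\Tr BH$. Since $\Psi(I/(TR))$ is a lower computable semi-density matrix, $\sum_if_i\lem TR$. So each remaining $f_i$ is $\lem R/T^3$, and
$$\sum_if_i^2\lem R^2(\Tr BH)^2+R^2/T^2.$$
We have $\Tr BH\lem1/(T\m(t))$, and Theorem \ref{thm:neutral} gives $\sum_{B\in\TT_N}\m(B)\Tr BH\lem1/T$. Therefore
\begin{equation}\label{eq:psi}
\frac1R\sum_i\sum_{B\in\TT_N}\m(B)\big(\Tr B\,\Psi(xx^*\otimes e_{ti})\big)^2\lem\frac{R}{T^2\m(t)}.
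\end{equation}

\emph{Conclusion.} The right side of \eqref{eq:psi} is $\lem R\,\m(t)$. By \eqref{eq:avg}, Theorem \ref{thm:normal} and Lemma \ref{lem:split}(a),
$$\frac1R\sum_i2^{\I_\E(\psi_i)}\lem R\,\m(t)\,h^4\big(L^{-2}+h^{-4}\big)\lem\frac{R\,\m(t)\,h^4}{\min\{M,n^2\}^2}.$$
At least half of the terms are at most twice their mean. One of these indices also satisfies \eqref{eq:in}, which proves (3).

(4) Apply Lemma \ref{lem:split} to $\Delta=\E$, and take $x=\ket{1}$ and $\rho=\nu=xx^*$. Let $t$ be the first index with $\Tr H_t\leq3/T$, and put $H=H_t$ and $\psi_i=xx^*\otimes e_{ti}$. Now $t$ is computable from the auxiliary tape, so $\m(t)\gem1$. The argument above gives \eqref{eq:psi}, and it gives \eqref{eq:phi} without the factor $h^4$. So the mean of $2^{\I_\E(\psi_i)}$ is $\lem R/L^2$. For at least three quarters of the indices, $(R/4)\psi_i$ is a test of universal probability $\gem1/R$, and then $2^{\I(\psi_i:\psi_i)}\gem R$. Choose $i$ as before, and note that $T\geq2^{n/22-2}$.
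\end{proof}

\subsection{Several Input Copies}

Let $\Lambda$ be the uniform distribution on the pure states of $\Q_n$. Let $\Pi_k$ be the projection onto the symmetric subspace of $\Q_n^{\otimes k}$. Its rank is $D_k=\binom{2^n+k-1}{k}$, and $\int\psi^{\otimes k}d\Lambda=\Pi_k/D_k$; see \citep[Proposition 6]{Harrow13}. For most inputs of the form $\psi^{\otimes k}$, the loss in Theorem \ref{thm:main} can be avoided.

\begin{thm}\label{thm:copies}
Let $n,k\geq1$, $M\geq2$ and $\Gamma=D_k^2/D_{2k}$. Consider cloners on $\Q_{nk}$ with $M$ outputs, relativized to the cloner.
\begin{enumerate}
\item For every cloner $\E$, $\;\int2^{\I_\E(\psi^{\otimes k})}d\Lambda\lem\int2^{\I(\psi^{\otimes k}:\psi^{\otimes k})}d\Lambda\lem\Gamma$. So for each integer $j\geq0$, $\I_\E(\psi^{\otimes k})\lea\log\Gamma+j$ outside a set of measure $2^{-j}$.
\item There is an elementary cloner $\E$, computable from $n,k,M$, such that for each integer $j\geq0$, $\I_\E(\psi^{\otimes k})\gea\log\Gamma-3j$ outside a set of measure $2^{-j}$.
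\end{enumerate}
\end{thm}
\begin{proof}
(1) follows Epstein's argument for $k=1$. By \eqref{eq:gacs},
$$\int\psi^{\otimes2k}d\Lambda=\frac{\Pi_{2k}}{D_{2k}}\leq\Gamma\,\frac{\Pi_k}{D_k}\otimes\frac{\Pi_k}{D_k}\lem\Gamma\,\bmu\otimes\bmu.$$
Now use $\Tr\mathfrak{C}(\bmu\otimes\bmu)\leq1$, Theorem \ref{thm:main}(1) and Markov's inequality.

(2) By the law of large numbers and density, there are elementary rank one projections $\phi_1,\dots,\phi_p$, with $p=2^N$ for some $N$, such that
$$\frac{\Pi_{2k}}{2D_{2k}}\leq\frac1p\sum_x\phi_x^{\otimes2k}\leq\frac{2\Pi_{2k}}{D_{2k}}.$$
Find such a list by search. Taking a partial trace shows that the matrices $(D_k/2p)\,\phi_x^{\otimes k}$ sum to at most $I$. Add the remainder to the first of them. Let $\E$ perform the resulting measurement and write the outcome $x$ in every output.

Call $x$ good if $\bra{x}\bmu_N\ket{x}\leq2^{j+2}/p$. At most a fraction $2^{-j-2}$ of the indices are not good. For good $x$, the matrix $2^{-j-2}p\ket{x}\bra{x}$ is a test of universal probability $\gem2^{-j}/p$. By Theorem \ref{thm:normal},
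$$2^{\I_\E(\psi^{\otimes k})}\gem8^{-j}D_k^2\cdot\frac1p\sum_{x\text{ good}}(\Tr\phi_x\psi)^{2k}.$$
Taken over all $x$, the normalized sum is at least $1/(2D_{2k})$ for every $\psi$. The contribution of the indices that are not good has mean at most $2^{-j-2}/D_{2k}$. So it exceeds $1/(4D_{2k})$ only on a set of measure at most $2^{-j}$.
\end{proof}

Since $\Gamma=\binom{2k}{k}\prod_{i=0}^{k-1}\frac{2^n+i}{2^n+k+i}$, we have $e^{-k^2/2^n}\binom{2k}{k}\leq\Gamma\leq\binom{2k}{k}$. Thus $\log\Gamma\eqa2k-\frac12\log k$ for $k\leq2^{n/2}$. The case $k=1$ recovers the bound of \citep{Epstein19}.

\section{Discussion}

The cloners in Theorem \ref{thm:main}(2) have correlated outputs, and we do not claim a converse when the output must be a product state. Which states can be cloned with small loss under that restriction? For elementary cloners, the optimal worst-case loss is $2\log M\pm O(1)$ when $M\leq2^{n/22}$. We have not optimized this exponent. Does the formula persist up to $M=2^{n/2}$? The measurement $\W$ writes exponentially long outcomes and has no time bound, and it would be interesting to know what an efficient measurement can retain. Finally, our proofs use lower computable tests throughout. Is the loss the same for the variant of $\I$ in \citep{Epstein21}?

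\end{document}
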